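# The Size of Efficiently Computable Gromov-Wasserstein Coarsenings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many supernodes a polynomial-time algorithm needs in order to match the best $M$-node summary of a graph in squared Gromov-Wasserstein distance. For every integer $b\ge2$, we give a deterministic algorithm that uses $O(M^b)$ supernodes and attains any approximation ratio above $1+\frac{1}{4b(b-1)}$. The exponent $b$ is optimal: unless $\mathrm P=\mathrm{NP}$, even the weaker ratio $1+\frac{1}{4b(b-1)-2}$ cannot be attained with $O(M^\beta)$ nodes for any $\beta<b$. Consequently, the size needed for ratio $1+\epsilon$ is $M^{1/(2\sqrt\epsilon)+O(1)}$, whereas $O(M\log(1/\epsilon))$ centers suffice for $k$-means. The algorithm accepts arbitrary measure networks. The lower bound holds for unweighted bipartite graphs, even if the output may split the mass of a node.

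## 1. Introduction

Many methods for learning on graphs first replace a large graph by a small one. The Gromov-Wasserstein (GW) distance [2, 3] compares graphs of different sizes, so it can measure what this step loses. Chen et al. [4] used it to design a coarsening method for the signless Laplacian. Taveras, Segarra and Uribe [1] removed the restriction on the representation and proposed two methods based on the distortion of merging a pair of nodes. Their guarantees cover lossless coarsening and well-separated partitions, and they ask for a general bound on the objective in terms of pair distortions.

A related problem, called sketching or quantization, asks for the closest small network under an arbitrary coupling [5]. Beier and Eckstein [6] establish quantization rates and a Lloyd-type method with stationary cluster points. Dufour, Naepels and Santoro [7] bound the additive cost of rounding a coupling to a partition. These results leave open how close an efficient algorithm can come to the optimum on an arbitrary graph.

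The best general guarantees in the literature come from co-clustering and graph summarization, which share the objective of [1]. Applying an $\alpha$-approximation for $k$-means to rows and columns gives ratio $2\alpha$ [8, 9]; see also [10, 11]. One may take any $\alpha>3+\ln2$ [12]. With a constant factor more clusters, one may take any $\alpha>1$ [13, 14], which gives ratios approaching 2.

For $k$-means, then, a constant factor in size buys any fixed accuracy. We show that GW coarsening has a polynomial price, and we find its exponent. Our contributions are the following:

1. We give an algorithm with ratio arbitrarily close to $9/8$ using $O(M^2)$ supernodes, and to $1+\frac1{4b(b-1)}$ using $O(M^b)$.
2. We prove that every one of these exponents is optimal unless $\mathrm P=\mathrm{NP}$. In particular, the best attainable ratio, as a function of the exponent, jumps at every integer $b\ge2$.
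3. Along the way, we prove a pair-distortion bound of the kind requested in [1]. We also round sketches to partitions with arbitrarily small relative loss.

## 2. Preliminaries

**Networks:** A measure network $G=(V,S,\mu)$ has $N$ nodes, a weight function $S:V\times V\to\mathbb R$, and a fully supported probability measure $\mu$. We assume no symmetry or sign condition, and inputs are rational. An unweighted graph carries its adjacency matrix and the uniform measure. For functions on $V\times V$ we use
$$\langle A,B\rangle=\sum_{x,y}\mu_x\mu_yA(x,y)B(x,y),\qquad \|A\|^2=\langle A,A\rangle .$$
If $P$ is a self-adjoint operator on $L^2(\mu)$, then $PA$ and $AP$ denote its action on the first and second argument of $A$.

**Coarsening:** We identify a partition of $V$ with the orthogonal projection $P$ that averages over its cells, or supernodes. Write $P^\perp=I-P$. The objective of [1] is
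$$D(P)=\|S-PSP\|^2=\|P^\perp S\|^2+\|SP^\perp\|^2-\|P^\perp SP^\perp\|^2. \tag{1}$$

**Sketching:** An $m$-node *sketch* consists of a matrix $T$ and a random label $Z$, with at most $m$ values, coupled to a node $X\sim\mu$. Its distortion is
$$\mathbb E\,\big(S(X,X')-T(Z,Z')\big)^2,$$
where $(X',Z')$ is an independent copy of $(X,Z)$. For a given coupling, the best choice is $T=\mathbb E[S\mid Z,Z']$.

The minimum distortion $\sigma_m$ is the least squared GW distance from $G$ to a network with at most $m$ nodes. A partition $P$ is a sketch with deterministic labels and distortion $D(P)$. Thus a guarantee relative to $\sigma_M$ also holds relative to the best $M$-node coarsening.

## 3. Gromov-Wasserstein Coarsening with Extra Supernodes

For $\beta\ge1$, a *$(\beta,\rho)$-algorithm* takes $(G,M)$ and returns, in polynomial time, a sketch with $O(M^\beta)$ nodes and distortion at most $\rho\,\sigma_M$. The output includes the coupling. The implied constant does not depend on $G$ or $M$.

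**Theorem 1.** *Let $b\ge2$ be an integer.*

1. *For every $\rho>1+\frac1{4b(b-1)}$, there is a deterministic $(b,\rho)$-algorithm whose output is a partition.*
2. *Unless $\mathrm P=\mathrm{NP}$, there is no $\big(\beta,\,1+\frac1{4b(b-1)-2}\big)$-algorithm with $\beta<b$, even for unweighted bipartite graphs.*

To read this in terms of accuracy, assume $\mathrm P\ne\mathrm{NP}$. Let $\beta^*(\epsilon)$ be the infimum of the exponents for which ratio $1+\epsilon$ is attainable. Let $b\ge2$ be the least integer with $4b(b-1)>1/\epsilon$. Applying part 1 to $b$, and part 2 to $b-1$ when $b\ge3$, gives
$$b-1\le\beta^*(\epsilon)\le b,\qquad\text{hence}\qquad \beta^*(\epsilon)=\frac1{2\sqrt\epsilon}+O(1).$$
Moreover, $\beta^*(\epsilon)=b$ whenever $\frac1{4b(b-1)}<\epsilon\le\frac1{4b(b-1)-2}$.

### 3.1 Perturbed $k$-means Coarsening (PKC)

For $\Gamma:V\times V\to\mathbb R$, define
$$\mathrm{km}_\Gamma(P)=\tfrac12\|P^\perp(S+\Gamma)\|^2+\tfrac12\|(S-\Gamma)P^\perp\|^2 .$$
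This is a weighted Euclidean $k$-means cost. Node $x$ has mass $\mu_x$, and its coordinates are its row of $S+\Gamma$ and its column of $S-\Gamma$.

The case $\Gamma=0$ explains what pair distortions measure. As in [1], let $H_{xy}^2$ be the value of $D$ when only $x$ and $y$ are merged, and set
$$D_H(P)=\sum_{\text{cells }A}\ \sum_{\{x,y\}\subseteq A}\frac{\mu_x+\mu_y}{\mu(A)}\,H_{xy}^2 .$$

**Proposition 1.** *Every partition satisfies $\mathrm{km}_0(P)\le D(P)\le D_H(P)\le2\,\mathrm{km}_0(P)$.*

Pair distortions therefore determine the objective within a factor of two. To remove this factor, we vary $\Gamma$. The parallelogram law gives
$$\mathrm{km}_\Gamma(P)-\|\Gamma\|^2=\|S\|^2-\tfrac12\|P(S+\Gamma)\|^2-\tfrac12\|(S-\Gamma)P\|^2. \tag{2}$$
The subtracted terms total at least $\frac12\|P(S+\Gamma)P\|^2+\frac12\|P(S-\Gamma)P\|^2\ge\|PSP\|^2$. Equality holds throughout at $\Gamma=SP-PS$. Hence
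$$D(P)=\max_\Gamma\ \big\{\mathrm{km}_\Gamma(P)-\|\Gamma\|^2\big\}. \tag{3}$$

PKC alternates between clustering and gradient ascent on $\Gamma$. Each node then selects its own $b$ partitions from the resulting list and records its cell in each.

> **Algorithm 1:** $\mathrm{PKC}(G,M,b,\eta)$, for rational $0<\eta\le1/4$
>
> 1. Set $\Gamma_1=0$ and $J=\lceil8/\eta^2\rceil$.
> 2. For $t=1,\dots,J$:
>    - Find a partition $P_t$ with $O_\eta(M)$ cells whose cost $\mathrm{km}_{\Gamma_t}$ is at most $1+\eta$ times the $M$-means optimum (Lemma 1).
>    - Set $\Gamma_{t+1}=\Gamma_t+\frac\eta{16}\big[(S-\Gamma_t)P_t-P_t(S+\Gamma_t)-4\eta\Gamma_t\big]$.
> 3. Form the following sketch. Take $(t_1,\dots,t_b)$ uniform in $\{1,\dots,J\}^b$ and independent of $X$. Let $Z$ record this tuple and the cells of $X$ in $P_{t_1},\dots,P_{t_b}$. Set $T=\mathbb E[S\mid Z,Z']$.
> 4. Round the sketch to a partition (Proposition 4).

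Let $\bar P=\frac1J\sum_tP_t$ have eigenvalues $p_i\in[0,1]$ and orthonormal eigenvectors $e_i$. Put
$$\hat s_{ij}=\langle S,e_i\otimes e_j\rangle,\qquad \bar p_{ij}=\frac{2p_ip_j}{p_i+p_j},\qquad \mathcal R=\sum_{i,j}\hat s_{ij}^2(1-\bar p_{ij}),$$
with $0/0=0$. The harmonic mean $\bar p_{ij}$ arises because maximizing an average of (2) produces a parallel sum of operators in the sense of Anderson and Duffin [15].

**Proposition 2.** *The partitions of step 2 satisfy $\mathcal R\le\frac{1+2\eta}{1-3\eta}\,\sigma_M$.*

**Proposition 3.** *The sketch of step 3 has distortion at most $\big(1+\frac1{4b(b-1)}\big)\mathcal R$.*

**Proposition 4.** *Given $0<\eta\le1/4$ and an $m$-node sketch with distortion $\Delta$, one can find in deterministic polynomial time a partition with at most $5m/\eta^2$ cells and $D(P)\le(1+5\sqrt\eta)\Delta$.*

The sketch has $O_{b,\eta}(M^b)$ labels, and its coupling has at most $J^bN$ nonzero entries. The number of iterations is constant, and all computations are rational. Taking $\eta$ small proves part 1 of Theorem 1.

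### 3.2 Lower Bounds from Subspace Selection

We prove a lower bound for every real exponent.

**Proposition 5.** *Let $\beta\ge1$, and let $1\le h<g$ be integers. Unless $\mathrm P=\mathrm{NP}$, every $(\beta,\rho)$-algorithm for unweighted bipartite graphs satisfies*
$$\rho\ \ge\ \frac{g^2-\beta h\lfloor\beta h\rfloor}{g(g-h)}. \tag{4}$$

To obtain part 2 of Theorem 1, put $B=b(b-1)$, $h=1$ and $g=2B$. If $\beta<b$, then $\beta\lfloor\beta\rfloor<B$. The right side of (4) therefore exceeds $\frac{4B-1}{4B-2}$, as required.

The proof passes through an intermediate problem. Fix a prime $\ell$ and an integer $L$. A *subspace system* is a bipartite multigraph with $n$ vertices, called *sites*, and $m\ge1$ edges, called *links*. Each link $e$, from a left site $u$ to a right site $v$, carries two nonzero subspaces $U_e,U_e'\subseteq\mathbb F_\ell^L$.

A *$k$-selection* assigns to every site $u$ a subspace $K_u$ of dimension at most $k$. The link $e$ *survives* if $U_e\subseteq K_u$ and $U'_e\subseteq K_v$, and is *lost* otherwise. Let $c_k$ be the least number of links lost by a $k$-selection.

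**Proposition 6.** *Fix $\beta\ge1$, integers $1\le h<g$, and $\eta>0$. There are constants $\ell$ and $1\le k<L$ for which it is NP-hard to distinguish*
$$c_k\le\Big(1-\frac hg+\eta\Big)m\qquad\text{from}\qquad c_{\lfloor\beta k\rfloor}\ge\Big(1-\frac{\beta h\lfloor\beta h\rfloor}{g^2}-\eta\Big)m .$$

The next result converts dimension into the logarithm of the number of supernodes.

**Proposition 7.** *Fix $\ell$, $L$, an integer $s\ge2$, and $\eta>0$. From a subspace system one can construct in polynomial time an unweighted bipartite graph and an integer $q$, exceeding any prescribed constant, with the following properties. Put $\kappa=2/(n^2q)$. For every integer $k\ge0$:*

1. *Some partition with at most $q^{sk+3}$ cells has $D(P)\le\kappa c_k$.*
2. *Every sketch with at most $q^{s(k+1)-1}$ nodes has distortion at least $\kappa(c_k-\eta)$.*

## 4. Numerical Analysis

We report no experiments; this section evaluates the bounds. Dropping the floor in (4) and letting $h/g$ approach $1-\sqrt{1-\beta^{-2}}$ gives
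$$\rho\ge\frac2{1+\sqrt{1-\beta^{-2}}}. \tag{5}$$
At $\beta=1$ this equals 2, the ratio approached by Proposition 1 and Lemma 1. Table 1 lists the next four exponents.

| $b$ | Ratios whose optimal exponent is exactly $b$ | Lower bound (5) at size $O(M^b)$ |
|---|---|---|
| 2 | $(9/8,\ 7/6]$ | 1.0717 |
| 3 | $(25/24,\ 23/22]$ | 1.0294 |
| 4 | $(49/48,\ 47/46]$ | 1.0161 |
| 5 | $(81/80,\ 79/78]$ | 1.0102 |

*Table 1. Consequences of Theorem 1 and (5), assuming $\mathrm P\ne\mathrm{NP}$. A guarantee within one percent of the optimum has optimal exponent between 5 and 6.*

## 5. Discussion

We located the size exponent of efficient GW coarsening within an interval of length one at every accuracy, and exactly on infinitely many ranges of accuracies. Theorem 1 also holds for least-squares co-clustering with $M$ row clusters and $M$ column clusters. For the algorithm, view the matrix as a bipartite network and split the output cells by side. For the lower bound, note that the partitions in Proposition 7 respect the two sides.

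PKC is a complexity result: the degree of its running time grows as $1/\eta$, and its constants are large. Three questions remain open. They are the exact ratio at each integer exponent $b\ge2$, the ratio for $1<\beta<2$, and the ratio with exactly $M$ supernodes.

## A. Proofs Omitted from the Main Text

### A.1 Proof of Proposition 1

The first inequality follows from (3). Let $E_{xy}$ be the projection $P^\perp$ for the single merge of $x$ and $y$. For $x,y$ in a common cell $A$, put $c_{xy}=(\mu_x+\mu_y)/\mu(A)$. We have
$$\langle v,E_{xy}v\rangle=\frac{\mu_x\mu_y}{\mu_x+\mu_y}(v_x-v_y)^2 .$$
The pairwise formula for the variance therefore gives $P^\perp=\sum c_{xy}E_{xy}$. Applying (1) to each merge,
$$D_H(P)=2\,\mathrm{km}_0(P)-\sum c_{xy}\|E_{xy}SE_{xy}\|^2 .$$
The last sum is nonnegative. Since $E_{xy}\preceq P^\perp$, it is at most $\sum c_{xy}\|E_{xy}SP^\perp\|^2=\|P^\perp SP^\perp\|^2$. Comparing with (1) finishes the proof. ∎

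### A.2 Proof of Proposition 2

Write $\sigma=\sigma_M$. We first show that the $M$-means optimum of $\mathrm{km}_\Gamma$ is at most $\sigma+\|\Gamma\|^2$.

Take an optimal sketch, and lift $S$ and $\Gamma$ to the network whose nodes are the values of $(X,Z)$. There, the partition by $Z$ has $D\le\sigma$. By (3), its $k$-means cost is at most $\sigma+\|\Gamma\|^2$. The lifted point set is an isometric copy of the original, with masses split among coincident points. Such splitting does not change the optimum, since each point can use its nearest center.

Put $\gamma_t=\|\Gamma_t\|$. By Lemma 1, $\mathrm{km}_{\Gamma_t}(P_t)\le(1+\eta)(\sigma+\gamma_t^2)$. Define
$$F_t(\Gamma)=\mathrm{km}_\Gamma(P_t)-(1+2\eta)\|\Gamma\|^2 .$$
This function is concave by (2), and
$$F_t(\Gamma_t)\le(1+\eta)\sigma-\eta\gamma_t^2. \tag{6}$$
The bracket in step 2 is its gradient at $\Gamma_t$, which can also be written as
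$$\nabla_t=P_t^\perp(S+\Gamma_t)-(S-\Gamma_t)P_t^\perp-(2+4\eta)\Gamma_t .$$
Since $\eta\le1/4$,
$$\|\nabla_t\|^2\le\Big(2\sqrt{\mathrm{km}_{\Gamma_t}(P_t)}+3\gamma_t\Big)^2\le32(\sigma+\gamma_t^2). \tag{7}$$

We now use the standard estimate for online gradient ascent [16]. For every $\Gamma$,
$$F_t(\Gamma)-F_t(\Gamma_t)\le\langle\nabla_t,\Gamma-\Gamma_t\rangle=\frac8\eta\Big(\|\Gamma-\Gamma_t\|^2-\|\Gamma-\Gamma_{t+1}\|^2\Big)+\frac\eta{32}\|\nabla_t\|^2 .$$
Insert (6) and (7), so that the terms in $\gamma_t^2$ cancel. Averaging over $t$ and using $8/(\eta J)\le\eta$ gives
$$\frac1J\sum_t\mathrm{km}_\Gamma(P_t)-\|\Gamma\|^2\le(1+2\eta)\sigma+3\eta\|\Gamma\|^2. \tag{8}$$

Choose $\Gamma$ with coefficients $\hat\gamma_{ij}=\hat s_{ij}(p_j-p_i)/(p_i+p_j)$. By (2), the left side of (8) is
$$\sum_{i,j}\Big[\hat s_{ij}^2-\tfrac12p_i(\hat s_{ij}+\hat\gamma_{ij})^2-\tfrac12p_j(\hat s_{ij}-\hat\gamma_{ij})^2\Big]=\mathcal R .$$
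For $0<p_i+p_j\le2$,
$$\Big(\frac{p_j-p_i}{p_i+p_j}\Big)^2=1-\frac{4p_ip_j}{(p_i+p_j)^2}\le1-\bar p_{ij}.$$
Thus $\|\Gamma\|^2\le\mathcal R$, and (8) gives $(1-3\eta)\mathcal R\le(1+2\eta)\sigma$. ∎

The following result is known [13, 14]. We include a proof for weighted points, using ideas from [17, 18].

**Lemma 1.** *Fix $0<\eta\le1$. Given weighted Euclidean points and $M$, one can find in deterministic polynomial time a partition with $O(M\log(2/\eta))$ cells and cost at most $(1+\eta)\,\mathrm{opt}$, where $\mathrm{opt}$ is the $M$-means optimum.*

*Proof.* Take as candidate centers all averages of $t=\lceil2/\eta\rceil$ input points, with repetition. The average of $t$ independent samples from a cluster has expected cost $1+1/t$ times that of its centroid. So some $M$ candidates have total cost at most $v=(1+\eta/2)\,\mathrm{opt}$.

Let $y_x$ be the points and $c$ range over the candidates. Solve the linear program
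$$\min\sum_{x,c}\mu_xa_{xc}\|y_x-c\|^2,\qquad\sum_ca_{xc}=1,\quad0\le a_{xc}\le o_c,\quad\sum_co_c\le M .$$
Its value is at most $v$. Put $d_x=\sum_ca_{xc}\|y_x-c\|^2$. The closed ball of radius $\sqrt{2d_x}$ about $y_x$ has $o$-mass at least $1/2$. Select disjoint balls greedily by increasing radius. At most $2M$ are selected, and each $y_x$ is within $2\sqrt{2d_x}$ of a selected center. These centers cost at most $8v$.

Now repeatedly add the best candidate. Adding all $M$ good candidates would remove the excess of the cost over $v$, so one of them removes at least a $1/M$ fraction of it. After $M\lceil\ln(21/\eta)\rceil$ additions, the excess is at most $\eta v/3\le\eta\,\mathrm{opt}/2$. Assign points to their nearest centers. ∎

### A.3 Proof of Proposition 3

Let $Q$ be the common refinement of $P_{t_1},\dots,P_{t_b}$, and let $\bar Q=\mathbb EQ$. The labels $Z$ and $Z'$ use independent tuples. With $Q'$ an independent copy of $Q$, the distortion is therefore
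$$\|S\|^2-\mathbb E\|QSQ'\|^2=\|S\|^2-\langle S,\bar QS\bar Q\rangle .$$

Put $\varphi(p)=bp/(1+(b-1)p)$. Lemma 2 gives $\bar Q\succeq\varphi(\bar P)\succeq0$, so $\bar Q\otimes\bar Q\succeq\varphi(\bar P)\otimes\varphi(\bar P)$. The distortion is thus at most
$$\sum_{i,j}\hat s_{ij}^2\big(1-\varphi(p_i)\varphi(p_j)\big).$$

Fix $i,j$ and let $u=\varphi(\bar p_{ij})$. Since $1/\varphi(p)$ is affine in $1/p$, the arithmetic-geometric mean inequality gives $\varphi(p_i)\varphi(p_j)\ge u^2$. This also holds when $p_ip_j=0$. Finally, $1-u=(1-\bar p_{ij})(1-\frac{b-1}bu)$, so
$$1-u^2=(1-\bar p_{ij})\Big(1+\frac ub-\frac{b-1}bu^2\Big)\le(1-\bar p_{ij})\Big(1+\frac1{4b(b-1)}\Big).$$
Summing proves the claim. ∎

**Lemma 2.** $\bar Q\succeq\varphi(\bar P)$.

*Proof.* We use a preconditioned form of Maurey's sampling argument [19]. Given $v\in L^2(\mu)$, set
$$w=b\big(I+(b-1)\bar P\big)^{-1}v,\qquad y=\frac1b\sum_{a=1}^bP_{t_a}w .$$
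The vector $y$ lies in the range of $Q$, so $\langle v,Qv\rangle\ge2\langle v,y\rangle-\|y\|^2$. We have $\mathbb Ey=\varphi(\bar P)v$. By independence and $P_t^2=P_t$,
$$\mathbb E\|y\|^2=\Big\langle w,\Big(\frac1b\bar P+\frac{b-1}b\bar P^2\Big)w\Big\rangle=\langle v,\varphi(\bar P)v\rangle .$$
Taking expectations gives $\langle v,\bar Qv\rangle\ge\langle v,\varphi(\bar P)v\rangle$. ∎

### A.4 Proof of Proposition 5

Suppose a $(\beta,\rho)$-algorithm violates (4). The right side of (4) is right-continuous in $\beta$. We can therefore choose $\beta'>\beta$ and $\eta>0$ with
$$\rho\Big(1-\frac hg+\eta\Big)<1-\frac{\beta'h\lfloor\beta'h\rfloor}{g^2}-2\eta. \tag{9}$$
Take a system from Proposition 6 with parameter $\beta'$, and put $k'=\lfloor\beta'k\rfloor$. Apply Proposition 7 with $s$ so large that $s(\beta'-\beta)k\ge3\beta+2$. Set $M=q^{sk+3}$. Then
$$q^{s(k'+1)-1}\ge q^{s\beta'k-1}\ge qM^\beta .$$
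We may assume that $q$ exceeds the constant in the algorithm's size bound.

Run the algorithm and evaluate its distortion. In the first case of Proposition 6, the distortion is at most $\kappa m$ times the left side of (9). In the second case, it is at least $\kappa m$ times the right side. This decides an NP-hard problem. ∎

### A.5 Proof of Proposition 6

**The source of hardness:** We use the following case of Chan's theorem [20, Theorem 1.1]. Let $I$ be a fixed set with $|I|\ge3$. Let $C$ be a proper subgroup of $\mathbb F_\ell^I$ whose uniform element has uniform, pairwise independent coordinates.

An instance has disjoint sets of variables $(V_i)_{i\in I}$ and a list of constraints. A constraint specifies a variable $v_i\in V_i$ and a shift $\xi_i\in\mathbb F_\ell$ for each $i$. An assignment $A$ of values in $\mathbb F_\ell$ gives the constraint the word
$$w^A=\big(A(v_i)-\xi_i\big)_{i\in I},$$
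and satisfies it if $w^A\in C$. For every $\delta'>0$, it is NP-hard to distinguish the following cases:

- **Yes:** some assignment satisfies at least a $1-\delta'$ fraction of the constraints.
- **No:** every assignment satisfies at most a $|C|/\ell^{|I|}+\delta'$ fraction.

We need a consequence of the No case. Adding a constant to $A$ on each $V_i$ shows that every coset of $C$ receives at most a $|C|/\ell^{|I|}+\delta'$ fraction of the words. Replace each constraint by $|C|$ copies, with shifts $\xi+c$ for $c\in C$. This preserves satisfaction and makes the word uniform within its coset.

Given $\delta>0$, take $\delta'=\delta\ell^{-|I|}$. Then in the No case, for every $A$, the word of a random constraint is within total variation distance $\delta$ of uniform.

**Construction:** Let $\delta>0$ be small. Choose a prime $\ell\ge g^2$ so large that $j=\lceil\ell/g\rceil$ satisfies $j/\ell\le(1+\delta)/g$. The set
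$$\Theta=\{0,j,2j,\dots,(g-1)j\}\subseteq\mathbb F_\ell$$
has $g$ elements and meets every cyclic interval of $j$ residues.

Take $d$, $r$ and the vectors $\psi(\omega)$ from Lemma 3 below. Let $I=\mathbb F_\ell^d$, and let $C$ consist of the affine functions on $I$. This subgroup satisfies Chan's hypothesis. Put
$$L=gjr,\qquad k=hjr .$$
Since $L\ge\ell r$, we may regard the vectors $\psi(\omega)$ as elements of $\mathbb F_\ell^L$. Also fix a decomposition $\mathbb F_\ell^L=\bigoplus_{\theta\in\Theta}Y_\theta$ with $\dim Y_\theta=jr$.

The left sites are the constraints, and the right sites are the variables. For each constraint, each $i\in I$ and each $\theta\in\Theta$, join the constraint to $v_i$ by a link with subspaces
$$U=\operatorname{span}\,\psi(i,\theta-\xi_i),\qquad U'=Y_\theta .$$
Every constraint has $g|I|$ links.

**Yes case:** Let $A$ be a good assignment. For each variable $v$, choose $h$ elements of $\Theta$ in $\{A(v),\dots,A(v)+hj-1\}$. Select the sum of the corresponding spaces $Y_\theta$, which has dimension $k$.

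For each satisfied constraint, select
$$\operatorname{span}\{\psi(i,w^A_i+a):\ i\in I,\ 0\le a<hj\}.$$
The points involved lie on $hj$ graphs of affine functions, so this space has dimension at most $k$. Other constraints select $\{0\}$. At a satisfied constraint, $h$ links survive for each $i$. Thus at least a $(1-\delta)h/g$ fraction of all links survive.

**No case:** With $\Omega$ and flats as in Lemma 3, define
$$\Psi(w)=\max_{\text{flats }\Phi}\Big(\frac{|\{i:(i,w_i)\in\Phi\}|}{|I|}-\frac{|\Phi|}{|\Omega|}\Big)\in[0,1].$$
For uniform $w$, each expression in the maximum is a centered average of $|I|$ independent indicators. There are at most $e^{2\delta^2|I|}$ flats, so Hoeffding's maximal inequality gives $\mathbb E\Psi(w)\le\delta$. Hence, for every assignment $A$, the average of $\Psi(w^A)$ over the constraints is at most $2\delta$.

Fix a $\lfloor\beta k\rfloor$-selection. For a variable $v$, let $\Lambda_v=\{\theta:Y_\theta\subseteq K_v\}$. The spaces $Y_\theta$ are independent, so
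$$|\Lambda_v|\le\lfloor\beta h\rfloor .$$
By Lemma 3, the subspace selected at a constraint defines a flat $\Phi$ with
$$\frac{|\Phi|}{|\Omega|}\le(1+\delta)\frac{\beta hj}{\ell}\le(1+\delta)^2\frac{\beta h}g .$$

Draw $A(v)$ uniformly from $\Lambda_v$, or set it to zero if $\Lambda_v$ is empty. The number of surviving links at the constraint is
$$\sum_i\big|\{\theta\in\Lambda_{v_i}:(i,\theta-\xi_i)\in\Phi\}\big|\le\lfloor\beta h\rfloor\,|I|\Big(\frac{|\Phi|}{|\Omega|}+\mathbb E_A\Psi(w^A)\Big).$$
Averaging over the constraints, the surviving fraction is at most
$$\frac{\lfloor\beta h\rfloor}g\Big((1+\delta)^2\frac{\beta h}g+2\delta\Big).$$
Both required bounds follow when $\delta$ is small in terms of $\beta,h,g,\eta$. ∎

The next lemma uses low-degree polynomials. Its second property is a closure inequality of the type proved by Nie and Wang [21]. Counting monomials below the mean degree by a tail bound is familiar from [22].

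**Lemma 3.** *Fix a prime $\ell$ and $\delta>0$. There are integers $d\ge2$ and $r\ge1$, and nonzero vectors $\psi(\omega)\in\mathbb F_\ell^{\ell r}$ indexed by $\Omega=\mathbb F_\ell^d\times\mathbb F_\ell$, with the following properties. For a subspace $K$, call $\Phi(K)=\{\omega:\psi(\omega)\in K\}$ a flat.*

1. *The vectors on the graph of any affine function $\mathbb F_\ell^d\to\mathbb F_\ell$ span at most $r$ dimensions.*
2. *$|\Phi(K)|/|\Omega|\le(1+\delta)\dim K/(\ell r)$ for every $K$.*
3. *There are at most $\exp(2\delta^2\ell^d)$ flats.*

*Proof.* Let $t$ be a large integer and $d=t^4$. Let $n(a)$ count the vectors in $\{0,\dots,\ell-1\}^d$ with coordinate sum at most $a$. The mean sum is $\bar a=d(\ell-1)/2$. Put $a_0=\lceil\bar a-t^3\rceil$.

Split the coordinates into $t^2$ blocks of length $t^2$. By the central limit theorem, a block sum is at least $t$ below its mean with probability at least some $c=c(\ell)>0$. Therefore $n(a_0)\ge c^{t^2}\ell^d$.

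Consider $a=a_0+i\ell$ for $1\le i\le\lfloor t^3/(3\ell)\rfloor$. The ratios $n(a)/n(a-\ell)$ have product at most $c^{-t^2}$. For large $t$, one of these values of $a$ thus satisfies $n(a)\le(1+\delta)\,n(a-\ell)$. Fix it and set $r=n(a)$. Since $a\le\bar a-t^3/2$, Hoeffding's inequality gives
$$r\le\ell^d\exp\big(-t^2/(2\ell^2)\big). \tag{10}$$

The monomials on $\Omega$ with total degree at most $a$ and individual degrees below $\ell$ are linearly independent functions. Their number is
$$R=\sum_{e=0}^{\ell-1}n(a-e)\in\Big[\frac{\ell r}{1+\delta},\ \ell r\Big].$$
Let $\psi(\omega)$ list their values at $\omega$, padded with zeros. It is nonzero because of the constant monomial.

Substituting an affine function for the last variable, and reducing by $x^\ell=x$, does not increase the degree. The restrictions of the monomials to an affine graph therefore span at most $n(a)=r$ dimensions. This proves property 1.

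Choose a set $B\subseteq\Omega$ of $R$ points with independent vectors. Translations preserve the polynomial space, so every translate $B+\omega$ also has independent vectors. Hence $|\Phi(K)\cap(B+\omega)|\le\dim K$. Averaging over $\omega$ gives $|\Phi(K)|/|\Omega|\le\dim K/R$, which proves property 2.

A flat is determined by at most $R$ of its points whose vectors span those of the others. So there are at most $(\ell^{d+1}+1)^{\ell r}$ flats. By (10), this proves property 3 for large $t$. ∎

### A.6 Proof of Proposition 7

**Construction:** Let $q$ be the least power of $\ell$ above $C_0(n+m)^{6L}$, where $C_0$ is a large constant. Give the links distinct labels $\lambda_e\in\mathbb F_q$.

A node is a tuple $(u,\alpha,\zeta,f)$. Here $u$ is a site, $\alpha,\zeta\in\mathbb F_q$, and $f:\mathbb F_\ell^L\to\mathbb F_q^s$ is $\mathbb F_\ell$-linear. There are $nq^{sL+2}$ nodes, which is polynomial in the input size.

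Fix a basis of each nonzero subspace $U$. Concatenate the values of $f$ on this basis, and read them as the coefficients of a polynomial $f_U$ over $\mathbb F_q$ of degree less than $s\dim U$. This polynomial carries the same information as the restriction $f|_U$. It is uniform when $f$ is uniform.

Join $(u,\alpha,\zeta,f)$ to $(v,\alpha',\zeta',f')$ if some link $e$ from $u$ to $v$ satisfies
$$\zeta+\zeta'+f_{U_e}(\alpha')+f'_{U'_e}(\alpha)=\lambda_e. \tag{11}$$
The resulting graph is simple and bipartite.

For independent uniform nodes at $u$ and $v$, let $B_e$ indicate (11). Given $\alpha$ and $\alpha'$, the left side is an $\mathbb F_q$-linear form in $(\zeta,\zeta',f,f')$ with coefficient 1 at $\zeta$. Two such forms are either equal or linearly independent. Since the labels $\lambda_e$ are distinct, links $e\ne e'$ between $u$ and $v$ satisfy
$$\mathbb EB_e=1/q,\qquad\mathbb E[B_eB_{e'}]\le1/q^2. \tag{12}$$

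**Part 1:** Take an optimal $k$-selection, and group nodes by $(u,\alpha,\zeta,f|_{K_u})$. There are at most $nq^{sk+2}\le q^{sk+3}$ cells. Let $S_0$ be the adjacency matrix generated by the surviving links. It is constant on each pair of cells, so (12) gives $D(P)\le\|S-S_0\|^2\le\kappa c_k$.

**Part 2:** Let the label $Z$ have at most $q^{s(k+1)-1}$ values. Replace it by $\tilde Z=(Z,u,\alpha,\zeta)$, and take $T=\mathbb E[S\mid\tilde Z,\tilde Z']\in[0,1]$. This cannot increase the distortion.

An *outcome* at a site is a uniform node at that site together with its label. Put $\tau=q^{-1/(2L)}$. Call a nonzero subspace $U$ *known* at an outcome if the actual value of $f|_U$ has conditional probability greater than $\tau$ given $\tilde Z$. Let $K$ be the sum of the known subspaces. We claim that at every site,
$$\Pr[\dim K>k]\le C_1q^{-1/2}, \tag{13}$$
where $C_1$ is the number of families of at most $L$ subspaces of $\mathbb F_\ell^L$.

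To see this, fix $(u,\alpha,\zeta)$, so that $f$ is uniform. For each value of $Z$ and each $U$, at most $1/\tau$ restrictions to $U$ have conditional probability above $\tau$. If $\dim K>k$, some family of at most $L$ known subspaces spans more than $k$ dimensions. A uniform $f$ has prescribed restrictions to such a family with probability at most $q^{-s(k+1)}$. A union bound over labels, families and restrictions gives
$$\Pr[\dim K>k]\le q^{s(k+1)-1}\,C_1\,\tau^{-L}\,q^{-s(k+1)}=C_1q^{-1/2}.$$

Now fix a left site $u$ and a right site $v$, and draw independent outcomes at them. For a link $e$ between them, let $a_e$ and $a'_e$ indicate that $U_e$ and $U'_e$ are known at the respective outcomes.

Since $S$ is binary, $\mathbb E(S-T)^2=\mathbb E[S(1-T)]$. With sums over the links between $u$ and $v$, we have pointwise
$$S\ge\sum_eB_e-\sum_{e<e'}B_eB_{e'},$$
$$B_e(1-T)\ge B_e(1-a_ea'_e)-B_e(1-a_e)T-B_e(1-a'_e)T .$$
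Apply (12) and Lemma 4 below, and sum over pairs of sites. Each pair has weight $2/n^2$, so the total distortion is at least
$$\kappa\Big[\sum_e\big(1-\mathbb Ea_e\,\mathbb Ea'_e\big)-\frac{m+m^2}q-2m\sqrt{m(\tau+sL/q)}\Big]. \tag{14}$$

Finally, draw one outcome independently at every site. Select its space $K$ if $\dim K\le k$, and select $\{0\}$ otherwise. This is a $k$-selection. A link survives if both its subspaces are known and neither endpoint has $\dim K>k$. By (13),
$$c_k\le\sum_e\big(1-\mathbb Ea_e\,\mathbb Ea'_e\big)+2C_1mq^{-1/2}. \tag{15}$$
Our choice of $q$ gives $\tau\le C_0^{-1/(2L)}m^{-3}$. For large $C_0$, the error terms inside the bracket of (14) and in (15) total at most $\eta$. This proves part 2. ∎

**Lemma 4.** *For each link $e$, dropping the subscript,*
$$\Big|\mathbb E[Baa']-\frac{\mathbb Ea\,\mathbb Ea'}q\Big|\le\frac1{q^2},\qquad\mathbb E[B(1-a)T]\le\frac{\sqrt{m(\tau+sL/q)}}q .$$
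*The second bound also holds with $a'$ in place of $a$.*

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. For $c,y\in\mathbb F_q$, define
$$A_\alpha(c,y)=\mathbb E\big[a\,\chi\big(c(\zeta+f_U(y))\big)\,\big|\,\alpha\big],$$
and define $A'_{\alpha'}$ likewise at the right site. Expanding (11) in characters,
$$\mathbb E[Baa']=\frac1q\sum_c\chi(-c\lambda)\,\mathbb E_{\alpha,\alpha'}\big[A_\alpha(c,\alpha')A'_{\alpha'}(c,\alpha)\big].$$
The term $c=0$ is $\mathbb Ea\,\mathbb Ea'/q$.

For $c\ne0$, distinct pairs $(c,y)$ give distinct characters of $(\zeta,f)$. Indeed, $\zeta$ is multiplied by $c$, and the degree-one coefficient of $f_U$, which exists because $s\ge2$, is multiplied by $cy$. Bessel's inequality gives $\sum_{c\ne0}\sum_y|A_\alpha(c,y)|^2\le1$. Therefore
$$\mathbb E_{\alpha,\alpha'}\sum_{c\ne0}|A_\alpha(c,\alpha')|^2\le1/q .$$
The same holds for $A'$, and Cauchy-Schwarz proves the first bound.

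For the second bound, let $W$ be the conditional expectation of $B(1-a)$ given the left label $\tilde Z$ and the entire right outcome. These data determine $T$, so
$$\mathbb E[B(1-a)T]\le\sqrt{\mathbb ET^2\;\mathbb EW^2},\qquad\mathbb ET^2\le\mathbb ES\le m/q .$$

Let $\hat f$ be a conditionally independent copy of $f$ given $\tilde Z$. The label fixes $\alpha$ and $\zeta$. Hence, if both $f$ and $\hat f$ satisfy (11), then $f_U(\alpha')=\hat f_U(\alpha')$. Averaging over $\zeta'$ gives
$$\mathbb EW^2\le\frac1q\Pr\big[a=0,\ f_U(\alpha')=\hat f_U(\alpha')\big].$$
By the definition of a known subspace, $\Pr[a=0,\ f_U=\hat f_U]\le\tau$. Distinct polynomials of degree below $sL$ agree at the independent uniform point $\alpha'$ with probability at most $sL/q$. Thus $\mathbb EW^2\le(\tau+sL/q)/q$, as required. The argument for $a'$ is symmetric. ∎

## B. From Sketching to Coarsening

This section proves Proposition 4. Sampling one label for each node preserves the expected error off the diagonal. An additive rounding bound appears in [7]. To obtain a relative bound, we isolate the nodes that are heavy compared with their label.

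Let $\pi$ be the law of $(X,Z)$ and $\nu$ the law of $Z$. For every node $x$, draw $Z_x$ and $Z'_x$ from $\pi(\cdot\mid x)$, all independently. Call $x$ *heavy* if $\mu_x>\eta\,\nu(Z_x)$, and *light* otherwise. The number $N_h$ of heavy nodes satisfies
$$\mathbb EN_h=\sum_{x,z}\frac{\pi(x,z)}{\mu_x}\mathbf 1[\mu_x>\eta\nu(z)]\le\frac m\eta .$$

Let $P$ make each heavy node a singleton and group the light nodes by $Z_x$. Set $\hat S(x,y)=T(Z_x,Z_y)$, except that $\hat S(x,x)=S(x,x)$ for heavy $x$. This function is constant on pairs of cells, so $D(P)\le\|S-\hat S\|^2$.

For comparison, set $\tilde S(x,y)=T(Z_x,Z_y)$ for $x\ne y$, and $\tilde S(x,x)=T(Z_x,Z'_x)$. Then $\mathbb E\|S-\tilde S\|^2=\Delta$. Pointwise, $|S-\hat S|\le|S-\tilde S|+W$, where $W$ is supported on the diagonal entries of light nodes and
$$W(x,x)=|T(Z_x,Z_x)-T(Z_x,Z'_x)|.$$
Since $\mu_x\le\eta\nu(Z_x)$ for light nodes,
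$$\|W\|^2\le\eta\sum_{x,z}\mu_x\nu(z)\big(T(z,Z_x)-T(z,Z'_x)\big)^2 .$$
A variance is at most the mean square deviation from any constant. Therefore
$$\mathbb E\|W\|^2\le2\eta\sum_{x,z}\mu_x\nu(z)\operatorname{Var}T(z,Z_x)\le2\eta\sum_{x,y,z}\mu_x\pi(y,z)\,\mathbb E\big(S(y,x)-T(z,Z_x)\big)^2=2\eta\Delta .$$
By Minkowski's inequality and $\eta\le1/4$,
$$\mathbb E\Big[\|S-\hat S\|^2+\frac{\eta^2\Delta}mN_h\Big]\le\Big[\big(1+\sqrt{2\eta}\big)^2+\eta\Big]\Delta\le(1+5\sqrt\eta)\Delta .$$

The quantity inside the expectation is a sum of polynomially many terms, each depending on at most two of the labels $Z_x$. The method of conditional expectations finds labels for which it is at most its mean.

If $\Delta>0$, these labels give $D(P)\le(1+5\sqrt\eta)\Delta$ and $N_h\le4m/\eta^2$. If $\Delta=0$, then $\hat S=S$ almost surely, and we apply the same method to $N_h$ alone. In both cases, $P$ has at most $m+N_h\le5m/\eta^2$ cells. ∎
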